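\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\gb}{\bar\gamma}
\newcommand{\CC}{\mathrm{CC}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{\bf Change Point Detection for High Dimensional Time Series with
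Latent Factors of Arbitrary Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the detection of a mean change in $s$ of $p$ time series of
length $n$ that are driven by $r$ latent factors with unknown and unrestricted
loadings. The factors and the idiosyncratic errors are mutually independent,
stationary, $\beta$-mixing and convexly concentrated, and the change is measured
by its Mahalanobis energy. Let $L=\log\log(8n)$. For bounded $r$ and
$\log p\le n/L$, we prove that the minimax detection rate is
$s\log(1+\sqrt{pL}/s)+L+L\sqrt{p/n}$. The last term is the price of not knowing
the loadings, and it vanishes for pervasive factors. One polynomial-time test
attains the rate without knowing the sparsity or the factor strengths. For dense
changes, a small constant multiple of $n$ factors can be removed at no cost in
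rate, whereas $n$ factors make detection impossible when $p>n$. For polynomially
many factors, polynomial $p\ge n$ and very sparse changes, the price $\sqrt{p/n}$
becomes multiplicative. All our tests hold their level under stationarity alone,
up to a mixing error.
\end{abstract}

\section{Introduction}

Large panels of asset returns, economic indicators or sensor readings are
dependent in two ways. Each series is correlated with its own past, and the
series move together because they respond to common factors. The common movement
often accounts for much of the variance, so it can hide a structural break that
would be obvious without it. It is natural to ask how much detection power is
lost to the factors when nothing is known about their loadings.

Consider $p$-dimensional observations from the mean-change model
\begin{equation}\label{model}
X_i=\mu_0+\delta\,\mathbb I(i>\tau)+Bf_i+\epsilon_i,\qquad i=1,\dots,n,
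\end{equation}
where $B\in\R^{p\times r}$ is an unknown loading matrix, $f_i\in\R^r$ are latent
factors and $\epsilon_i\in\R^p$ are idiosyncratic errors. We take $r\ge1$ and allow
zero columns in $B$. The problem is to test
\[
H_0:\delta=0\qquad\text{versus}\qquad H_1:\delta\ne0,\quad 1\le\tau\le n-1 .
\]
We measure the change by its Mahalanobis energy
\[
\cE=\frac{\tau(n-\tau)}{n}\,\delta^\top\Sigma^{-1}\delta,\qquad \Sigma=I_p+BB^\top .
\]
For independent standard normal $f_i$ and $\epsilon_i$, this is the squared
signal-to-noise ratio available to someone who knows $B$, $\delta$ and $\tau$.

Most tests aggregate CUSUM statistics over the coordinates. Sums of squares suit
dense changes \citep{bai,hh}, maxima suit sparse changes \citep{jirak}, and
\citet{wf} combine the two. \citet{wlf} obtain such a combination under temporal
dependence, using a bias-corrected max-$L_2$-type statistic. Their theory requires
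the noise covariance to have bounded eigenvalues, which rules out a market factor
in the stock returns they analyze. The restriction affects power as well as
calibration. If $B=(1,\dots,1)^\top$, the squared norm of a CUSUM vector fluctuates
on the scale $p$ and its largest coordinate on the scale one. Neither reacts to an
evenly spread change orthogonal to $B$ until $\cE$ is of order $p$, although
order $\sqrt p$ suffices at a known date when $B$ is known. \citet{wzlf} weaken the
temporal assumptions, and list sparsity-adaptive inference under strong factors
and temporal dependence as an open problem.

The benchmark is due to \citet{lgs}. For $B=0$ and independent standard normal
errors, a change in at most $s$ coordinates can be detected if and only if $\cE$
is at least of order
\begin{equation}\label{rho}
\rho(s)=s\log\Big(1+\frac{\sqrt{pL}}{s}\Big)+L,\qquad L=\log\log(8n).
\end{equation}
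They also treat dense changes under a general covariance and very sparse changes
under equicorrelation, and point out that the sparse problem with a general
covariance is hard. In the Gaussian sequence model, \citet{kg} settle
equicorrelation and give partial results for one known loading vector, while
\citet{wyt} give rates over classes of covariance matrices. These results measure
the signal in Euclidean norm. Change point methods that allow strong
cross-sectional dependence include \citet{bcf}, \citet{hlrz} and \citet{wu}, and
\citet{whf} study factor-adjusted one-sample tests under rate conditions on the
factor strength. We know of no earlier minimax rate for sparse changes under
unknown, unrestricted loadings.

Call the eigenvalues of $B^\top B$ the strengths of the factors, and put
$\gb=1\vee\sqrt{p/n}$. Our upper bounds assume that the factors and errors are
mutually independent, stationary, mixing and convexly concentrated with a known
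constant. They do not require a separable covariance. This paper makes three
contributions.
\begin{itemize}
\item[1.] A max-$L_2$-type test that tolerates many factors. For a small constant
$c$ and any $r\le cn$, it detects every change with $\cE\gtrsim\sqrt{pL}+L$,
whatever the loadings (Theorem~\ref{th:dense}). This is the optimal dense rate
for white noise. With $r\ge n$ and $p>n$, no finite energy suffices.

\item[2.] The minimax rate at every sparsity level. For bounded $r$ and
$\log p\le n/L$, the rate is $\rho(s)+\gb L$. One polynomial-time test attains it
for all $s$. The same test attains $\rho(s)+\gamma(B)L$, where
$\gamma(B)\in[1,\gb]$ is an explicit index that equals one for pervasive factors
(Theorem~\ref{th:adaptive}).

\item[3.] The price of unknown loadings. The term $\gamma(B)L$ cannot be improved
at any value of the index, even for independent Gaussian data
(Theorem~\ref{th:lower}). When $r$ and $p\ge n$ are polynomial in $n$, $r\le cn$
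and $s$ is at most a small power of $n$, the rate is $\sqrt{p/n}\,s\log p$
(Theorems~\ref{th:scan} and~\ref{th:lower}).
\end{itemize}

Section~\ref{sec:dense} gives the assumptions, the calibration and the
max-$L_2$-type test. Section~\ref{sec:adaptive} develops the adaptive tests,
Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion}
concludes. Proofs are collected in the Appendix.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the
Frobenius norm, $\|\delta\|_0$ for the number of nonzero entries of $\delta$, and
$[p]=\{1,\dots,p\}$. For $T\subset[p]$, the vector $y_T$ and the matrix $B_T$ are
obtained by setting the rows outside $T$ to zero. The column space of $B$ is
$\col(B)$, and $P_\cU$ is the orthogonal projector onto $\cU$. The symbols
$\lesssim$, $\gtrsim$ and $\asymp$ hide constants, whose dependence is specified
in each theorem.

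\section{max-$L_2$-type test}\label{sec:dense}

A random vector $\zeta$ has the convex concentration property $\CC(K)$ if, for every
convex $1$-Lipschitz function $\varphi$ and every $x>0$,
\[
\pr\{|\varphi(\zeta)-\E\varphi(\zeta)|>x\}\le2\exp(-x^2/K^2).
\]
Matrices are treated as vectors in this definition.

\begin{assumption}\label{a1}
The processes $\{f_i\}$ and $\{\epsilon_i\}$ are strictly stationary and
independent of each other.
\end{assumption}

\begin{assumption}\label{a2}
Both processes are centered, $\cov(f_1)=I_r$, and each of $(f_1,\dots,f_n)$ and
$(\epsilon_1,\dots,\epsilon_n)$ is $\CC(K)$ for a given $K\ge2$.
\end{assumption}

Let $\beta(m)$ be the $\beta$-mixing coefficient of $\{(f_i,\epsilon_i)\}$. This is
the total variation distance between the joint law of the parts $i\le0$ and
$i\ge m$ and the product of their laws. It enters our error bounds additively, at
a single lag $m\asymp n$.

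\begin{remark}
Property $\CC(K)$ holds for Gaussian processes whose spectral density is bounded in
operator norm. By \citet{tal}, it also holds for moving averages of fixed order
with coefficient matrices of bounded norm and independent bounded innovations. For
the latter, $\beta(m)=0$ when $m$ is large. The Gaussian version of the linear
process of \citet{wlf}, with $r$ arbitrary spikes added to its covariance, is
covered when $\sum_\ell b_\ell z^\ell$ has no zero in the closed unit disc. There
$b_\ell=O(\ell^{-5})$. The effect on times $i\ge m$ of redrawing the innovations up
to time $0$ can then be undone by a shift of the later innovations with mean
squared norm $O(pm^{-8})$. Hence $\beta(m)\to0$ if $p=o(n^8)$.
\end{remark}

All our tests are calibrated in the same way. Fix a level $\alpha\in(0,1)$ and let
\[
N=\lceil2/\alpha\rceil,\qquad m=\lfloor n/(4N+56)\rfloor,\qquad
\beta_n=2(N+14)\beta(m).
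\]
We suppose $m\ge1$. Take the $p\times m$ blocks
\[
\X_0=(X_1,\dots,X_m),\qquad
\X_j=(X_{n-(2j-1)m+1},\dots,X_{n-(2j-2)m}),\quad 1\le j\le N+14 .
\]
They are separated by gaps of length at least $m$, and all except $\X_0$ lie in the
second half of the sample. Blocks $1,\dots,15$ are reference blocks, and we put
$D_l=\X_{2l}-\X_{2l+1}$ for $l=1,\dots,7$. The $N$ blocks indexed by
$\cJ=\{0,16,17,\dots,N+14\}$ are candidates. For $t\in\{1,2,4,\dots\}$ with $t\le m$,
let $v_t\in\R^m$ have its first $t$ entries equal to $t^{-1/2}$ and the others zero.
For a candidate $j$, define a CUSUM vector and its control,
\[
Y_{1,t}=(\X_j-\X_1)v_t,\qquad Y_{2,t}=D_1v_t .
\]
The dyadic grid follows \citet{lgs}.

A \emph{score} is a statistic $S_j=\Psi(\X_j;\X_1,\dots,\X_{15},\omega)$, where
$\Psi$ does not depend on $j$ and $\omega$ is an optional independent randomization.
The test based on it rejects $H_0$ if
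\begin{equation}\label{rule}
S_0>\max_{j\in\cJ\setminus\{0\}}S_j
\end{equation}
holds for the sample or for the time-reversed sample. Ranking an end block among
other blocks is in the spirit of \citet{andrews}.

\begin{prop}\label{pr:size}
Under Assumption~\ref{a1} and $H_0$, the test based on any score rejects with
probability at most $\alpha+\beta_n$.
\end{prop}

Thus the tuning constants introduced below matter only for power.

We next extract the factors. Use the two training pairs $(W_1,W_1')=(D_4,D_5)$ and
$(W_2,W_2')=(D_6,D_7)$, and let $\nu=C_\nu m\gb$. Given a pair $(W,W')$ and
$T\subset[p]$, form the $m\times m$ matrix $M=W_T'^{\top}W_T$. Let
$\hat P\hat\Lambda\hat V^\top$ be the part of its singular value decomposition with
singular values above $2\nu$, and define the \emph{filter}
\begin{equation}\label{filter}
H_T=\hat\Lambda^{-1/2}\hat P^\top W_T'^{\top}.
\end{equation}
If no singular value is retained, the filter is zero. One block serves as an
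instrument for the other, as in \citet{am}, so the autocovariances of the errors
do not enter $M$. The cutoff corresponds to the order $\sqrt{p/n}$ of the strength
at which a factor becomes visible in the spectrum \citep{bbp}.

For $l=1,2$, let $H_l,\hat\Lambda_l,\hat V_l$ come from pair $l$ with $T=[p]$, and put
$a_l(y)=\hat V_l\hat\Lambda_l^{-1/2}H_ly$. Then $y-W_la_l(y)$ is a residual from which
the visible factors have been removed. Let $Q$ be the symmetric bilinear form with
\[
Q(y,y)=\big\langle y-W_1a_1(y),\,y-W_2a_2(y)\big\rangle
+C_Q\,\nu\big\{\|a_1(y)\|^2+\|a_2(y)\|^2\big\}.
\]
The max-$L_2$-type score is
\begin{equation}\label{score:dense}
S_j=\max_t\big\{Q(Y_{1,t},Y_{1,t})-Q(Y_{2,t},Y_{2,t})\big\}.
\end{equation}
The control supplies the centering, so no bandwidth is needed. The number of
factors is not needed either.

\begin{theorem}\label{th:dense}
There are positive constants $C_\nu,C_Q,c,C,n_0$, depending only on $K$ and
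$\alpha$, with the following property. Suppose Assumptions~\ref{a1}--\ref{a2} hold,
$n\ge n_0$ and $r\le cn$. Then, for every $p$ and $B$, the test based on
\eqref{score:dense} has power at least $1-\alpha-\beta_n$ whenever
\[
\cE\ge C\big(\sqrt{pL}+L\big).
\]
\end{theorem}

\section{Adaptive tests}\label{sec:adaptive}

For sparse changes the strengths of the factors matter. A factor of strength
$\lambda$ adds variance $\lambda$ in one direction if it is ignored. Measuring it
through estimated loadings instead adds variance of order $p/(n\lambda)$. This leads
to the index
\begin{equation}\label{gamma}
\gamma(B)=\max_{T:\,p-|T|\le2r\sqrt{pL}}\gamma_T,\qquad
\gamma_T=1\vee\max_{\lambda}\min\Big(\lambda,\frac p{n\lambda}\Big),
\end{equation}
where $\lambda$ ranges over the nonzero eigenvalues of $B_T^\top B_T$. Always
$1\le\gamma(B)\le\gb$. For bounded $r$, if the rows of $B$ are bounded and
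$\lambda_{\min}(B^\top B)\gtrsim p$, then $\gamma(B)=1$ for large $n$. This is the usual
case of pervasive factors.

Subpanels appear in \eqref{gamma} because a few series can dominate the estimate of
a factor. A change in those series is absorbed by the estimate. It can be seen only
by measuring the factor again without them.

Put $u=\sqrt{pL}$. We use the energy levels $R=L,2L,4L,\dots$, ending with the first
one that is at least $u$, which we call the top level. For $R<u$ let
\[
\ell_R=\log_2(1+u/R),\qquad s_R=\lfloor R/\ell_R\rfloor,\qquad
\kappa_R^2=C_\kappa\ell_R .
\]
At the top level let $s_R=\kappa_R=0$. Let $d=\lceil C_dL\rceil$, let $A_1$ and $A_2$
consist of the first $d$ columns of $D_2$ and $D_3$, and draw $\omega\sim N(0,I_d)$.
For each candidate $j$, scale $t$ and level $R$, carry out three steps.

\medskip\noindent\textbf{Step 1: find the influential series.}
Let $\hat B=W_1\hat V_1$, keeping at most $r$ columns. Among the rows of $\hat B$, choose
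a basis of their span with maximal volume, and remove it. Do this $2s_R$ times,
choosing the empty set if no nonzero row remains. Let $\cI_R$ index the removed rows
and let $T_R=[p]\setminus\cI_R$. From the second training pair compute the filters
$H_{[p]}$ and $H_{T_R}$, and stack them into one matrix $H^R$.

\medskip\noindent\textbf{Step 2: cancel the factors.}
For $a\in\R^d$ consider the quadratic function
\[
\Phi(a)=\|a\|^2+\frac1R\sum_{i=1}^2\|H^R(Y_{i,t}-A_ia)\|^2
=\min\Phi+(a-a^\circ)^\top\Gamma(a-a^\circ),
\]
and set $\hat a=a^\circ+(2d\,\Gamma)^{-1/2}\omega$. Given the data, $\hat a$ has density
proportional to $e^{-d\Phi(a)}$.

\medskip\noindent\textbf{Step 3: compare thresholded sums.}
Let $G_R(y)=\sum_{k=1}^p(|y_k|-\kappa_R)_+^2$. Raise an alarm at $(t,R)$ if
\[
\Phi(\hat a)>C_\Phi\qquad\text{or}\qquad
G_R(Y_{1,t}-A_1\hat a)-G_R(Y_{2,t}-A_2\hat a)>C_GR .
\]

\medskip
The \emph{adaptive score} $S_j$ is the largest level at which an alarm is raised for
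some $t$, and is zero if there is no alarm. For fixed $r$ it can be computed in time
polynomial in $n$ and $p$.

\begin{theorem}\label{th:adaptive}
There are positive constants $C_\nu,C_d,C_\Phi,C_\kappa,C_G,C,n_0$, depending only on
$K$, $r$ and $\alpha$, with the following property. Suppose
Assumptions~\ref{a1}--\ref{a2} hold, $n\ge n_0$ and $\log p\le n/L$. Then, for every $B$
and every $s\in[p]$, the test based on the adaptive score has power at least
$1-\alpha-\beta_n$ whenever $\|\delta\|_0\le s$ and
\[
\cE\ge C\big\{\rho(s)+\gamma(B)L\big\}.
\]
\end{theorem}

\begin{remark}
Subtracting estimated factors adds noise to all $p$ coordinates, and for large $p$
the resulting bias can exceed $\rho(s)$. Step 2 applies the same weights to the CUSUM
vector and to its control, so this bias cancels exactly for each fixed $a$. Drawing
$\hat a$ at random lets us treat it as fixed, at the cost of a factor $e^{Cd}$ in
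probability. This change of measure is borrowed from PAC-Bayesian analysis
\citep{catoni}.

The bases in Step 1 are the barycentric spanners of \citet{ak}. The idea of peeling
off the few coordinates responsible for sparse near-dependencies appears in
\citet{kkmr}, for regression with a known covariance. Thresholded sums of squares are
used by \citet{cct} and \citet{lgs}.
\end{remark}

The constant in Theorem~\ref{th:adaptive} depends on $r$. For many factors we can
scan over supports instead, at exponential computational cost. Write
$\psi(k)=k\log(ep/k)$ and define
\begin{equation}\label{score:scan}
S_j=\max_t\ \max_{\emptyset\ne J\subset[p]:\ \psi(|J|)\le m}\
\frac{\sup\{Q(y,Y_{1,t})^2:\ y=y_J,\ Q(y,y)\le1\}}{\psi(|J|)+L}.
\end{equation}

\begin{theorem}\label{th:scan}
Under the conditions of Theorem~\ref{th:dense}, the test based on \eqref{score:scan}
has power at least $1-\alpha-\beta_n$ whenever $\|\delta\|_0\le s\le p$, $\psi(s)\le m$ and
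\[
\cE\ge C\gb\,\big\{s\log(ep/s)+L\big\},
\]
where $C$ depends only on $K$ and $\alpha$.
\end{theorem}

\section{Lower bounds}\label{sec:lower}

In this section all coordinates of the $f_i$ and $\epsilon_i$ are independent
$N(0,1)$. Then Assumptions~\ref{a1}--\ref{a2} hold and $\beta_n=0$. For a set
$\mathcal B$ of loading matrices, let
\[
\mathcal R(\mathcal B,s,E)=\inf_\phi\Big\{\sup_{B\in\mathcal B,\ \delta=0}\E\phi
+\sup_{B\in\mathcal B,\ \|\delta\|_0\le s,\ \cE\ge E}\E(1-\phi)\Big\}.
\]
The infimum is over all tests, and the suprema also range over $\mu_0$ and $\tau$.

\begin{theorem}\label{th:lower}
For every $\varepsilon\in(0,1)$ there are positive constants $c$ and $n_0$, depending
only on $\varepsilon$, such that the following hold for $n\ge n_0$ and $s\in[p]$.
\begin{itemize}
\item[(i)] If $1\le\gamma\le\gb$, then
$\mathcal R\big(\{B:\gamma(B)\le\gamma\},\,s,\,c\{\rho(s)+\gamma L\}\big)\ge1-\varepsilon$.
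\item[(ii)] Let $k=r\wedge\lfloor n^{1/4}\rfloor$. If $k\ge n_0$, $p\ge n$ and
$s\le k^{1/3}$, then
\[
\mathcal R\big(\R^{p\times r},\,s,\,c\sqrt{p/n}\,s\log k\big)\ge1-\varepsilon .
\]
\item[(iii)] If $r\ge n$ and $p>n$, then $\mathcal R(\R^{p\times r},s,E)=1$ for every
finite $E$.
\end{itemize}
\end{theorem}

Table~\ref{tab} lists the minimax rates that follow from
Proposition~\ref{pr:size} and Theorems~\ref{th:dense}--\ref{th:lower}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Factors & Further conditions & Minimax energy\\
\midrule
$r$ bounded & $\log p\le n/L$ & $\rho(s)+L\sqrt{p/n}$\\
$r$ bounded, $\gamma(B)\le\gamma$ & $\log p\le n/L$, $1\le\gamma\le\gb$ & $\rho(s)+\gamma L$\\
$r\le cn$ & $s\ge p\wedge\sqrt{pL}$ & $\sqrt{pL}+L$\\
$n^a\le r\le cn$ & $n\le p\le n^{1/a}$, $s\le n^{a/3}$ & $\sqrt{p/n}\;s\log p$\\
$r\ge n$ & $p>n$ & $\infty$\\
\bottomrule
\end{tabular}
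\caption{Order of the smallest energy at which the two error probabilities can sum
to at most $4\alpha$, uniformly over all noises satisfying
Assumptions~\ref{a1}--\ref{a2} with $\beta_n\le\alpha$. Here $\alpha$ and $a$ are fixed
in $(0,1/4)$ and $n$ is large.}
\label{tab}
\end{table}

\begin{remark}
The extra term is caused by the loadings being unknown. In the Gaussian model with
known $B$ and $s=1$, one can maximize the standardized coordinates of
$\Sigma^{-1}Y_{1,t}$. By a union bound this detects energy of order
$\log p+L\asymp\rho(1)$. With a single unknown loading vector and $p=n^{3/2}$, the
required energy is of order $n^{1/4}L$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under Assumptions~\ref{a1}--\ref{a2}, mixing and $\log p\le n/L$, a bounded number of
latent factors changes the white-noise detection rate only by the term
$L\sqrt{p/n}$. The loss comes from factors whose strength, possibly after a few series
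are deleted, lies between $1$ and $p/n$. For dense changes there is no loss until the
number of factors is of order $n$.

Several questions remain. First, Table~\ref{tab} does not cover all pairs $(r,s)$ with
growing $r$. The cases solved here suggest the rate
$\rho(s)+\sqrt{p/n}\,\{s\log(1+\sqrt{rL}/s)+L\}$ for $r\le c(n\wedge p)$, which we have not
proved. Second, our power guarantees need light tails and a bound on $K$. The constants
are not optimized, and we have not examined the tests numerically. Third, we have not
treated the estimation of $\tau$.

\section{Appendix}

\subsection{Notation}\label{app:not}

By induction from the definition of $\beta(m)$, the joint law of $(f_i,\epsilon_i)$ on
the $N+15$ blocks is within total variation distance $(N+14)\beta(m)=\beta_n/2$ of the
product of the block laws; see \citet{yu}. The same holds after time reversal. In the
upper bounds we therefore work under the product law, so that the noise blocks are
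independent and identically distributed.

In the power proofs we may assume $\tau\le n/2$, by time reversal. Then every block
except $\X_0$ lies after the change. Let $t_*$ be the largest power of two not exceeding
$\tau\wedge m$. For $j=0$, the vector $Y_{1,t_*}$ has mean $\theta=-\sqrt{t_*}\,\delta$.
Since $t_*\ge\tau m/n$,
\begin{equation}\label{maha}
\cE\lesssim\theta^\top\Sigma^{-1}\theta=\min_{b\in\R^r}\{\|\theta+Bb\|^2+\|b\|^2\}.
\end{equation}
It suffices to prove that \eqref{rule} holds with probability at least $1-\alpha$.
We call an event \emph{negligible} if its probability is at most $\alpha/10$ once the
constants defining it and $n_0$ are large. Each proof discards at most ten such events.
There are at most $2e^L$ scales $t$. Constants depend only on $K$ and $\alpha$, and in
Section~\ref{app:adaptive} also on $r$.

A training pair has the form $W=BF+Z$, $W'=BF'+Z'$, where $F,F',Z,Z'$ are independent,
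centered and $\CC(CK)$ by Lemma~\ref{le:cc}(i). Let $T\subset[p]$ and let $\cU$ be a
subspace containing $\col(B_T)$. We call the pair \emph{regular for $(T,\cU)$} if all
singular values of $F$ and $F'$ lie in $[\sqrt m/4,C\sqrt m]$ and
\begin{equation}\label{reg}
\|Z_T\|\vee\|Z_T'\|\le C\sqrt{m+p},\quad
\|P_\cU Z_T\|\vee\|P_\cU Z_T'\|\le C\sqrt m,\quad
\|Z_T'^{\top}Z_T\|\le Cm\gb .
\end{equation}
Suppose $r\le cn$. For fixed $T$, and any fixed family of at most $e^m$ such subspaces
of dimension at most $2m$, regularity holds for the whole family with probability at
least $1-Ce^{-cm}$. This follows from Lemma~\ref{le:cc}(iv), and from
Lemma~\ref{le:cc}(ii) with $x=2m$. For the last bound in \eqref{reg}, condition on $Z$
and use $\|Z_T'^{\top}Z_T\|\le\|P_{\col(Z_T)}Z'_T\|\,\|Z_T\|\lesssim\sqrt{m(m+p)}$.
The same argument gives
\begin{equation}\label{cross}
\|Z_1^\top Z_2\|\le Cm\gb
\end{equation}
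with the same probability, where $W_l=BF_l+Z_l$. The auxiliary
Lemmas~\ref{le:cc}--\ref{le:thr} are proved in Section~\ref{app:lemmas}.

\subsection{Proof of Proposition~\ref{pr:size}}

Under $H_0$ and the product law, the $N$ scores are exchangeable. At most one is strictly
the largest, so \eqref{rule} has probability at most $1/N\le\alpha/2$. Add $\beta_n/2$ and
sum over the two time directions. \qed

\subsection{Proof of Theorem~\ref{th:dense}}

The main step is a deterministic description of $Q$.

\begin{lemma}\label{le:Q}
Suppose both training pairs are regular for $([p],\cU)$, \eqref{cross} holds, and $C_Q$ is
large enough. For $\xi=(g,z)\in\R^{r+p}$ write $y=Bg+z$.
\begin{itemize}
\item[(i)] The matrix of the quadratic form $\xi\mapsto Q(y,y)$ has operator norm
$\lesssim\gb$ and Frobenius norm $\lesssim\sqrt p$.
\item[(ii)] Every $\theta\in\cU$ satisfies $Q(\theta,\theta)\gtrsim\theta^\top\Sigma^{-1}\theta$
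and $Q(\theta,y)^2\lesssim\gb\,Q(\theta,\theta)\|\xi\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
We use Lemma~\ref{le:filter} with $\gamma_T\le\gb$, together with $\nu\asymp m\gb$ and
$m+p\lesssim m\gb^2$.

\textbf{Step 1: the residuals.} Fix $l$ and drop it from the notation. Since
$HW=\hat\Lambda^{1/2}\hat V^\top$,
\begin{equation}\label{normal}
a(Wx)=\hat V\hat V^\top x,\qquad H\{y-Wa(y)\}=0\qquad\text{for all }x,y .
\end{equation}
We have $\|a(z)\|\le\nu^{-1/2}\|H\|\|z\|\lesssim\|z\|/\sqrt m$. Choose $x$ with $Fx=g$ and
$\|x\|\lesssim\|g\|/\sqrt m$. Then $Bg=Wx-Zx$, so
$\|a(Bg)\|\le(1+\nu^{-1/2}\|HZ\|)\|x\|\lesssim\|g\|/\sqrt m$.
Put $h=B\{g-Fa(y)\}\in\cU$. By \eqref{normal}, $Hh=HZa(y)-Hz$, which has norm
$\lesssim\sqrt\gb\,\|\xi\|$. Lemma~\ref{le:filter}(c) then bounds $h$. In summary,
\begin{equation}\label{resid}
y-W_la_l(y)=z+h_l-Z_la_l(y),\qquad \|h_l\|\lesssim\sqrt\gb\,\|\xi\|,\qquad
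\|a_l(y)\|\lesssim\|\xi\|/\sqrt m .
\end{equation}

\textbf{Step 2: proof of (i).} By \eqref{resid}, $Q(y,y)-\|z\|^2$ is a combination of ten
terms of the types
\[
\langle z,h_l\rangle,\quad\langle z,Z_la_l\rangle,\quad\langle h_1,h_2\rangle,\quad
\langle h_l,Z_{3-l}a_{3-l}\rangle,\quad a_1^\top Z_1^\top Z_2a_2,\quad\nu\|a_l\|^2 .
\]
Each comes from a bilinear form in $\xi$ of rank at most $\rank B\le r\wedge p$. By
\eqref{reg}, \eqref{cross} and \eqref{resid}, each has norm $\lesssim\gb$. The claim follows
because $\gb\sqrt{r\wedge p}\le\sqrt p$.

\textbf{Step 3: proof of (ii).} Let $e_l=\theta-BF_la_l(\theta)\in\cU$, so that
$\theta-W_la_l(\theta)=e_l-Z_la_l(\theta)$. Put
$\bar e=\max_l\|e_l\|$ and $\bar a=\sqrt\nu\max_l\|a_l(\theta)\|$. We first show that $e_1$ and
$e_2$ are close.

Let $P_*$ project onto the eigenspaces of $BB^\top$ with eigenvalues above $C_*\gb$, where
$C_*\ge1$. A unit vector $w$ in its range equals $Bb$ with $\|b\|\le(C_*\gb)^{-1/2}$. By
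Lemma~\ref{le:filter}(d), there is $x\in\col(\hat P_l)$ with
\[
\|x\|\lesssim(C_*\nu)^{-1/2},\qquad\|w-BF_l'x\|\lesssim C_*^{-1/2}.
\]
By \eqref{normal}, $W_l'x=BF_l'x+Z_l'x$ is orthogonal to $e_l-Z_la_l(\theta)$. Hence
\[
\langle w,e_l\rangle=\langle w-BF_l'x,e_l\rangle-\langle Z_l'x,e_l\rangle
+\langle BF_l'x,Z_la_l(\theta)\rangle+\langle Z_l'x,Z_la_l(\theta)\rangle .
\]
By \eqref{reg}, the first two terms are $O(C_*^{-1/2}\bar e)$ and the last two are $O(\bar a)$.
So $\|P_*e_l\|\lesssim C_*^{-1/2}\bar e+\bar a$. Also $e_1-e_2=Bb'$ with
$\|b'\|\lesssim\bar a/\sqrt\gb$, so $\|(I-P_*)(e_1-e_2)\|\lesssim C_*^{1/2}\bar a$. Fixing a large
$C_*$ gives $\|e_1-e_2\|\le\bar e/2+C\bar a$, and therefore
$\langle e_1,e_2\rangle\ge\bar e^2/2-C\bar e\bar a$. With \eqref{reg} and \eqref{cross},
\[
Q(\theta,\theta)\ge\bar e^2/2-C\bar e\bar a-C\bar a^2+C_Q\bar a^2\ge(\bar e^2+\bar a^2)/4
\]
for large $C_Q$. The identity in \eqref{maha} gives
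$\theta^\top\Sigma^{-1}\theta\le\|e_1\|^2+\|F_1a_1(\theta)\|^2\lesssim\bar e^2+\bar a^2$, which
proves the first claim.

For the second claim let $l'=3-l$. By \eqref{reg}, \eqref{cross} and \eqref{resid},
\begin{align*}
|\langle e_l,\,z+h_{l'}-Z_{l'}a_{l'}(y)\rangle|&\lesssim\sqrt\gb\,\bar e\,\|\xi\|,\\
|\langle Z_la_l(\theta),\,z+h_{l'}-Z_{l'}a_{l'}(y)\rangle|
&\lesssim\frac{\bar a}{\sqrt\nu}\big(\sqrt{m+p}+\sqrt{m\gb}+\gb\sqrt m\big)\|\xi\|
\lesssim\sqrt\gb\,\bar a\,\|\xi\| ,
\end{align*}
and $\nu|\langle a_l(\theta),a_l(y)\rangle|\lesssim\sqrt\gb\,\bar a\|\xi\|$. Thus
$|Q(\theta,y)|\lesssim\sqrt\gb\,(\bar e+\bar a)\|\xi\|$.
\end{proof}

To prove the theorem, take $\cU=\col(B)+\R\delta$. The hypotheses of Lemma~\ref{le:Q} hold
outside a negligible event. Condition on the training pairs. The noise parts of $Y_{1,t}$ and
$Y_{2,t}$ have the form $Bg+z$, where $(g,z)$ is centered, is $\CC(CK)$, and has the same law
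for both vectors. Their quadratic forms therefore have the same mean. Apply
Lemma~\ref{le:cc}(v) with $x=CL$ and take a union bound over $j$ and $t$. Outside a negligible
event, the two quadratic forms differ by at most
\[
C(\sqrt{pL}+\gb L)\le C'(\sqrt{pL}+L)=:\Delta .
\]
Hence $S_j\le\Delta$ for all $j\ne0$. For $j=0$, Lemma~\ref{le:Q}(ii) and the concentration of
linear functionals give, outside a negligible event,
\[
S_0\ge Q(\theta,\theta)-C\{\gb L\,Q(\theta,\theta)\}^{1/2}-\Delta\ge Q(\theta,\theta)/2-C\Delta .
\]
Since $Q(\theta,\theta)\gtrsim\cE$, this exceeds $\Delta$ under the stated condition. \qed

\subsection{Proof of Theorem~\ref{th:adaptive}}\label{app:adaptive}

Write $\gamma=\gamma(B)$ and let $R_0$ be the smallest level with $R_0\ge\gamma L$. It exists
because $\gamma L\le L\vee u$. We show that $S_j<R_0\le S_0$ for all $j\ne0$. Only levels
$R\ge R_0$ are considered, and for $j=0$ only the scale $t_*$. The constants are chosen in the
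order $C_\nu,C_d,C_\Phi,C_\kappa,C_G$.

Write $Y_{i,t}=\theta_i+Bg_i+z_i$ and $A_i=BF^A_i+Z^A_i$. Here $\theta_2=0$, while
$\theta_1=\theta$ for $j=0$ and $\theta_1=0$ otherwise. Then $Y_{i,t}-A_ia=y_i(a)+\zeta_i(a)$ with
\[
y_i(a)=\theta_i+Bb_i(a),\qquad b_i(a)=g_i-F_i^Aa,\qquad\zeta_i(a)=z_i-Z_i^Aa .
\]
Let $\cG$ be generated by all factor values and by the errors in the training blocks. The
matrix $H^R$ and the functions $y_i$ are $\cG$-measurable. The vectors $\zeta_i(a)$ are
independent of $\cG$. For fixed $a$ they have the same law, which is symmetric because they are
built from differences of independent, identically distributed blocks. This law is
$\CC(CK(1+\|a\|))$.

\textbf{Step 1: good events.} Each of the following $\cG$-measurable statements fails only on a
negligible event.
\begin{itemize}
\item[(E1)] Pair 1 is regular for $T=[p]$, and pair 2 is regular for $T=[p]$ and every $T=T_R$,
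each time with $\cU=\col(B_T)+\R\delta_T$.
\item[(E2)] $\|(Z_1)_J\|^2\lesssim m+|J|\log(ep)$ for every $J\subset[p]$.
\item[(E3)] The $2r\times d$ matrix obtained by stacking $F_1^A$ and $F_2^A$ has all singular
values in $[\sqrt d/4,C\sqrt d]$, and $\|g_i\|^2\le d$ for all $i,j,t$.
\end{itemize}
For (E1), the sets $T_R$ depend only on pair 1, and there are $O(n)$ levels. Statement (E2) is
Lemma~\ref{le:cc}(ii) with $x=m+2|J|\log(ep)$ and a union bound. Statement (E3) follows from
Lemma~\ref{le:cc}(ii) and (iv) when $C_d$ is large. We assume (E1)--(E3) from now on.

Since $|\cI_R|\le2rs_R\le2ru$, Lemma~\ref{le:filter} applies to all the filters with
$\gamma_T\le\gamma$. In particular $\rank H^R\le2r$ and $\|H^R\|^2\lesssim\gamma$. For $R=2^kR_0$,
apply Lemma~\ref{le:cc}(ii) to the $p\times(d+1)$ matrix $(z_i,Z_i^A)$ with
$x=CR/\gamma\ge C2^kL$. Summing over $k$ and $t$, we find that outside a negligible event
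\begin{equation}\label{noise}
\|H^R(z_i,Z_i^A)\|^2\lesssim R\qquad\text{for all }i,j,t,R .
\end{equation}
Define the $\cG$-measurable quadratic function
$\Phi_0(a)=\|a\|^2+R^{-1}\sum_i\|H^Ry_i(a)\|^2$. By \eqref{noise}, there is a constant $C_1\ge1$
such that
\begin{equation}\label{sandwich}
C_1^{-1}\{1+\Phi_0(a)\}\le1+\Phi(a)\le C_1\{1+\Phi_0(a)\}\qquad\text{for all }a .
\end{equation}
Set $C_\Phi=33C_1+2$.

\textbf{Step 2: the weights may be treated as fixed.} Let $\pi_0$ be the probability density
proportional to $\exp(-d\Phi_0/C_1)$. It is $\cG$-measurable. If \eqref{sandwich} holds and
$\min\Phi\le C_\Phi$, then $1+\min\Phi_0\le C_1(1+C_\Phi)$. In that case the conditional density
of $\hat a$ given the data is at most
\begin{equation}\label{density}
\frac{e^{-d\{1+\Phi_0(a)\}/C_1}}{\int e^{-C_1d\{1+\Phi_0(a')\}}\,da'}
=C_1^{d}\,e^{(C_1-1/C_1)d(1+\min\Phi_0)}\,\pi_0(a)\le e^{C_2L}\pi_0(a).
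\end{equation}
The equality is the ratio of two Gaussian integrals.

For fixed $a$ with $\|a\|^2\le C_\Phi$, put
\[
\mu(a)=\E\,G_R\{\zeta_1(a)\},\qquad
\Delta_i(a)=\E[G_R\{y_i(a)+\zeta_i(a)\}\mid\cG]-\mu(a).
\]
Let $w_R=\min(R/L,u/R)\ge1$ for $R<u$, let $w_R=1$ at the top level, and put $x_R=C_3Lw_R$ for a
large constant $C_3\ge2C_2$. By Lemma~\ref{le:thr}, we can choose $C_\kappa$ so that
$\mu(a)\lesssim p(R/u)^3$ for $R<u$. At the top level $\mu(a)\lesssim p$. In both cases
$x_R\lesssim R$ and $x_R\,\mu(a)\lesssim R^2$. Lemma~\ref{le:thr} now shows that, given $\cG$,
\begin{equation}\label{dev}
|G_R(Y_{i,t}-A_ia)-\mu(a)-\Delta_i(a)|\le\tfrac12\Delta_i(a)+CR,\qquad i=1,2,
\end{equation}
with probability at least $1-4e^{-x_R}$.

The inequality $\Phi(\hat a)\le C_\Phi$ implies $\|\hat a\|^2\le C_\Phi$ and $\min\Phi\le C_\Phi$.
Integrating with respect to $\pi_0$ and using \eqref{density}, we obtain
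\[
\pr\{\text{\eqref{noise} holds},\ \Phi(\hat a)\le C_\Phi,\
\text{\eqref{dev} fails at }a=\hat a\mid\cG\}\le4e^{C_2L-x_R}\le4e^{-C_3Lw_R/2}.
\]
The levels are dyadic, so the sum of these bounds over $j,t,R$ is at most
$CNe^{L-C_3L/2}$. This is negligible for large $C_3$. We may thus assume that \eqref{dev} holds
at $\hat a$ whenever $\Phi(\hat a)\le C_\Phi$. We also discard the negligible event
$\|\omega\|^2>4d$.

Whenever $\Phi(\hat a)\le C_\Phi$, statement (E3) and \eqref{sandwich} give
\begin{equation}\label{small}
\|b_i(\hat a)\|^2\lesssim L,\qquad\|H^Ry_i(\hat a)\|^2\lesssim R .
\end{equation}
If moreover $\theta_i=0$, then Lemma~\ref{le:thr} and Lemma~\ref{le:filter}(c) for the full
panel give
\begin{equation}\label{leak}
0\le\Delta_i(\hat a)\le\|Bb_i(\hat a)\|^2\lesssim R+\gamma L\lesssim R .
\end{equation}

\textbf{Step 3: no alarm for $j\ne0$.} By (E3), there is $a_*$ with $b_1(a_*)=b_2(a_*)=0$ and
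$\|a_*\|^2\le32$. Hence $\min\Phi\le33C_1$, and
$\Phi(\hat a)=\min\Phi+\|\omega\|^2/(2d)\le C_\Phi$. By \eqref{dev} and \eqref{leak}, the
difference of the two thresholded sums is $O(R)$. For large $C_G$ there is no alarm at any level
$R\ge R_0$. Thus $S_j<R_0$.

\textbf{Step 4: an alarm for $j=0$.} Let $R$ be the smallest level that is at least
$R_0\vee2s\log(1+u/s)$, or the top level if there is none. Then
$R_0\le R\lesssim\rho(s)+\gamma L$. Suppose there is no alarm at $(t_*,R)$. Write
$y=y_1(\hat a)$ and $b=b_1(\hat a)$, so that $y=\theta+Bb$. From \eqref{dev}, and \eqref{leak}
for $i=2$, we get $\Delta_1(\hat a)\lesssim R$. We claim that
\begin{equation}\label{claim}
\|y\|^2\lesssim R .
\end{equation}
At the top level this is immediate, because $\Delta_1(\hat a)=\|y\|^2$.

Let $R<u$. Then $s\le s_R$. Otherwise $s>R/\ell_R$, and since $x\log(1+u/x)$ is increasing and
$\ell_R\ge1$, we would have $s\log(1+u/s)\ge R\log2>R/2$. Let $\cA$ be the support of $\delta$,
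and put $\cI=\cI_R$, $T=T_R$ and $J=\cA\cup\cI$. Then $|J|\le(2r+1)s_R$, so Lemma~\ref{le:thr}
gives
\begin{equation}\label{yJ}
\|y_J\|^2\lesssim\Delta_1(\hat a)+s_R\ell_R\lesssim R .
\end{equation}
Apply Lemma~\ref{le:filter}(d) to pair 1 and the vector $b$. It yields $x\in\col(\hat V_1)$ for
which $w=W_1x\in\col(\hat B)$ satisfies $w-Bb=Z_1x-B(b-F_1x)$. By (E2), \eqref{small} and
$\log p\le n/L$,
\begin{equation}\label{wJ}
\|(w-Bb)_J\|^2\lesssim\{m+s_R\log(ep)\}\frac Lm+\gamma L\lesssim R .
\end{equation}
On $\cI\setminus\cA$ we have $y=Bb$, so \eqref{yJ} and \eqref{wJ} give
$\|w_{\cI\setminus\cA}\|^2\lesssim R$. Lemma~\ref{le:span} gives
$\|w_{\cA\setminus\cI}\|^2\lesssim R$. Using \eqref{yJ} and \eqref{wJ} once more,
\[
\|\theta_T\|^2=\|(y-Bb)_{\cA\setminus\cI}\|^2\lesssim R .
\]
We now use the second filter. Since $H_Ty=H_T\theta_T+H_TB_Tb$, Lemma~\ref{le:filter}(b) and
\eqref{small} give $\|H_TB_Tb\|^2\lesssim R$. Lemma~\ref{le:filter}(c) then gives
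$\|B_Tb\|^2\lesssim R$. As $y=y_\cI+\theta_T+B_Tb$, the claim \eqref{claim} follows.

By \eqref{maha}, \eqref{small} and \eqref{claim},
$\cE\lesssim\|y\|^2+\|b\|^2\lesssim\rho(s)+\gamma L$. This contradicts the hypothesis when $C$ is
large. Hence $S_0\ge R\ge R_0$. \qed

\subsection{Proof of Theorem~\ref{th:scan}}

The function $\psi$ is increasing on $[1,p]$, and $\sum_{i\le k}\binom pi\le e^{\psi(k)}$. So at
most $e^m$ sets $J$ occur in \eqref{score:scan}, each of size at most $m$. Outside a negligible
event, Lemma~\ref{le:Q} applies simultaneously to all the subspaces
$\cU=\col(B)+\{y:y=y_J\}$. Condition on the training pairs.

By Lemma~\ref{le:Q}(ii), $Q$ is positive definite on $\{y:y=y_J\}$. With $Y_{1,t}$ replaced by its
noise part $Bg+z$, the supremum in \eqref{score:scan} is the squared norm of a linear map of
$(g,z)$. This map has rank at most $|J|$ and squared operator norm $\lesssim\gb$. Apply
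Lemma~\ref{le:cc}(ii) with $x=C\{\psi(|J|)+L\}$ and sum over $j,t,J$. Outside a negligible event,
all these suprema are at most $C_1\gb\{\psi(|J|)+L\}$. Hence $S_j\le C_1\gb$ for $j\ne0$.

For $j=0$ take $t=t_*$, let $J$ be the support of $\delta$, and take
$y=\theta/Q(\theta,\theta)^{1/2}$. Then
\[
S_0^{1/2}\ge\Big\{\frac{Q(\theta,\theta)}{\psi(s)+L}\Big\}^{1/2}-(C_1\gb)^{1/2}.
\]
Since $Q(\theta,\theta)\gtrsim\cE$, we get $S_0>C_1\gb$ under the stated condition. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

\subsubsection{A reduction}

Let $p\ge n$, $1\le\gamma\le\sqrt{p/n}$ and $1\le k\le r\wedge n^{1/4}$. Here $v_\tau\in\R^n$ has
its first $\tau$ entries equal to $\tau^{-1/2}$ and the others zero. Consider a prior on matrices
$\Theta=\vartheta v_\tau^\top\in\R^{k\times n}$, where $\tau\le n/2$, the entries of $\vartheta$ are
nonnegative, and $\|\vartheta\|^2\le n^{1/5}$. Let $\Theta'$ be an independent copy. All $o(1)$
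terms below refer to $n\to\infty$ and are uniform in these choices.

Put $q=p-k$ and $\eta=\gamma/(2q)$. Then $\eta\le1/n$ and $q\eta^2n\le1/2$. Let the last $r-k$
columns of $B$ vanish, and let the first $k$ columns be
\[
\begin{pmatrix}\sqrt p\,I_k\\ B_0\end{pmatrix},\qquad
B_0\in\R^{q\times k}\text{ with independent }N(0,\eta)\text{ entries}.
\]
Under the null let $\mu_0=\delta=0$. Under the alternative let $\mu_0=-\delta$ equal
$\sqrt{p/\tau}\,\vartheta$ on the first $k$ coordinates and zero elsewhere. With probability
$1-o(1)$, all eigenvalues of $B_0^\top B_0$ lie in $[\gamma/4,\gamma]$. On this event the identity
in \eqref{maha} gives
\begin{equation}\label{energy}
\cE\ge\frac12\min_b\Big\{p\|\vartheta-b\|^2+\frac\gamma4\|b\|^2\Big\}
\ge\frac{\gamma\|\vartheta\|^2}{16}.
\end{equation}
If $k=1$, then also $\gamma(B)\le\gamma$ on this event. Indeed, the factor has strength at least $p$
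in subpanels that contain the first series, and at most $\gamma$ in the others.

\begin{lemma}\label{le:tv}
The total variation distance between the null and alternative mixtures is at most
$[(1+o(1))\,\E\exp(2\langle\Theta,\Theta'\rangle)-1+o(1)]^{1/2}+o(1)$.
\end{lemma}

\begin{proof}
Let $F$ be the $k\times n$ matrix of the first $k$ factors and put $h=F+\Theta$, with $\Theta=0$ under
the null. The first $k$ series equal $\sqrt p\,h$ plus independent noise, so we may replace them by
$h$. Given $h$ and $\Theta$, the other $q$ series are independent $N(0,V_\Theta)$ vectors, where
\[
V_\Theta=I_n+\eta(h-\Theta)^\top(h-\Theta).
\]
Let $\Omega$ be the event that $\|hh^\top-nI_k\|\le n^{3/4}$ and
$\max_\tau\|hv_\tau\|^2\le n^{1/3}$. By standard bounds for Gaussian matrices \citep{ver}, it has
probability $1-o(1)$ under both mixtures.

Write $\Theta=\vartheta v^\top$ and $x=h^\top\vartheta$, so that
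$V_\Theta-V_0=\eta(\|\vartheta\|^2vv^\top-xv^\top-vx^\top)$. Let
$\Delta=V_0^{-1/2}(V_\Theta-V_0)V_0^{-1/2}$ and $[y,z]=y^\top V_0^{-1}z$. Primes refer to $\Theta'$.
Direct multiplication gives
\begin{align*}
\eta^{-2}\tr(\Delta\Delta')={}&2[x,x'][v,v']+2[x,v'][x',v]
+\|\vartheta\|^2\|\vartheta'\|^2[v,v']^2\\
&-2[v,v']\big(\|\vartheta\|^2[v,x']+\|\vartheta'\|^2[v',x]\big).
\end{align*}
We have $V_0^{-1}=I-\eta h^\top(I+\eta hh^\top)^{-1}h$ and $hV_0^{-1}=(I+\eta hh^\top)^{-1}h$. Hence,
on $\Omega$,
\[
[x,x']=\frac{n\langle\vartheta,\vartheta'\rangle}{1+\eta n}+O(n^{19/20}),\qquad
[v,v']=\langle v,v'\rangle+O(n^{-2/3}),\qquad|[x,v']|\vee|[x',v]|\le n^{4/15}.
\]
It follows that
\[
q\tr(\Delta\Delta')\le q\eta^2n\{2\langle\Theta,\Theta'\rangle+o(1)\}
\le\langle\Theta,\Theta'\rangle+o(1).
\]
Taking $\Theta'=\Theta$ shows that $\|\Delta\|_F^2=O(n^{1/5}/q)=o(1)$.

Given $h\in\Omega$, the null expectation of the product of the two likelihood ratios of the last $q$
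series is a Gaussian integral. It equals
\[
\det(I-\Delta\Delta')^{-q/2}
=\exp\Big\{\frac q2\tr(\Delta\Delta')+O\big(q\|\Delta\|_F^2\|\Delta'\|_F^2\big)\Big\}
\le e^{\langle\Theta,\Theta'\rangle+o(1)}.
\]
The product of the two likelihood ratios of $h$ has null expectation
$e^{\langle\Theta,\Theta'\rangle}$. Let $\mathcal L$ be the likelihood ratio of the mixtures. We have
shown that
\[
\E_0(\mathcal L^2\mathbb I_\Omega)\le(1+o(1))\,\E e^{2\langle\Theta,\Theta'\rangle},\qquad
\E_0(\mathcal L\,\mathbb I_\Omega)=1-o(1).
\]
The lemma follows from
$\E_0|\mathcal L-1|\le\{\E_0(\mathcal L\,\mathbb I_\Omega-1)^2\}^{1/2}+o(1)$.
\end{proof}

\subsubsection{Parts (i)--(iii)}

For (i), Theorem 1 of \citet{lgs} states that $\mathcal R(\{0\},s,c\rho(s))\ge1-\varepsilon$ for some
$c=c(\varepsilon)>0$; their expression for the rate agrees with \eqref{rho} up to absolute constants.
Since $\gamma(0)=1$, it remains to prove the bound with $c\gamma L$ in place of $c\rho(s)$. If $p<n$,
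then $\gamma=1$ and $L\le\rho(s)$, so there is nothing to prove.

For $p\ge n$, take $k=1$ and $\vartheta^2=L/4$. Draw $\tau$ uniformly from the powers of
$\lceil\log n\rceil$ not exceeding $n/2$. There are $N_\tau\gtrsim\log n/\log\log n$ of them, and
$\langle v_\tau,v_{\tau'}\rangle\le(\log n)^{-1/2}$ for $\tau\ne\tau'$. Thus
\[
\E e^{2\langle\Theta,\Theta'\rangle}\le\frac{\{\log(8n)\}^{1/2}}{N_\tau}
+\exp\Big(\frac L{2\sqrt{\log n}}\Big)=1+o(1).
\]
By Lemma~\ref{le:tv} and \eqref{energy}, the risk at energy $\gamma L/64$ is $1-o(1)$. The change
affects only one coordinate, so this holds for every $s$.

For (ii), take $\gamma=\sqrt{p/n}$ and $\tau=1$. Let $\vartheta$ equal $\{(\log k)/8\}^{1/2}$ on a
uniformly chosen subset of $[k]$ of size $s$, and zero elsewhere. The overlap of two such subsets is
dominated in convex order by a Binomial$(s,s/k)$ variable \citep{hoeffding}. So
\[
\E e^{2\langle\Theta,\Theta'\rangle}\le(1+sk^{-3/4})^s\le\exp(k^{-1/12}).
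\]
Lemma~\ref{le:tv} and \eqref{energy} give the claim at energy $\gamma s(\log k)/128$.

For (iii), let the first $n$ columns of $B$ be $\sqrt\lambda\,B_1$, where $B_1$ has independent
$N(0,1)$ entries, and let the other columns vanish. Take $\mu_0=0$. Under the alternative take
$\tau=1$ and $\delta=xe_1$, where $e_1$ is the first coordinate vector. Then
$\cE\ge x^2\operatorname{dist}^2\{e_1,\col(B_1)\}/2$. This distance is positive almost surely because
$p>n$. So $\pr(\cE\ge E)$ is arbitrarily close to one for large $x$, uniformly in $\lambda$.

The $n\times n$ matrix $F$ of the first $n$ factors is almost surely invertible. Given $F$, the series
are independent Gaussian vectors with covariance $I_n+\lambda F^\top F$, and the alternative shifts one
of them by a fixed vector. For fixed $x$, the total variation distance therefore tends to zero as
$\lambda\to\infty$. Letting $x\to\infty$ afterwards completes the proof. \qed

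\subsection{Some Useful Lemmas}\label{app:lemmas}

\begin{lemma}\label{le:cc}
Let $x\ge1$. The constants below depend only on $K$.
\begin{itemize}
\item[(i)] If $\zeta$ is $\CC(K)$, then $A\zeta$ is $\CC(\|A\|K)$. A pair of independent $\CC(K)$
vectors is $\CC(CK)$.
\item[(ii)] Let $Z$ be a centered $\CC(K)$ matrix with $l$ columns, and let $A$ be a fixed matrix of
rank $k$. Then $\|AZ\|^2\le C\|A\|^2(k+l+x)$ with probability at least $1-2e^{-x}$.
\item[(iii)] Let $\zeta$ be $\CC(K)$ and let $\varphi\ge0$ be convex and $1$-Lipschitz. Then
$|\varphi(\zeta)-\{\E\varphi^2(\zeta)\}^{1/2}|\le C\sqrt x$ with probability at least $1-2e^{-x}$.
\item[(iv)] Let $F$ be a centered $\CC(K)$ matrix of size $k\times l$, with $l\ge Ck$, whose columns
have covariance at least $I_k$. Then its singular values lie in $[\sqrt l/4,C\sqrt l]$ with
probability at least $1-4e^{-cl}$.
\item[(v)] Let $\zeta$ be centered and $\CC(K)$. For a fixed matrix $A$,
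$|\zeta^\top A\zeta-\E\zeta^\top A\zeta|\le C(\|A\|_F\sqrt x+\|A\|x)$ with probability at least
$1-2e^{-x}$.
\end{itemize}
\end{lemma}

\begin{proof}
The first claim of (i) is immediate. For the second, apply the definition to
$\varphi(\zeta_1,\cdot)$ given $\zeta_1$, and then to $\E\{\varphi(\zeta_1,\zeta_2)\mid\zeta_1\}$, which
is a convex $1$-Lipschitz function of $\zeta_1$. For (ii), each $y^\top Zz$ with unit vectors $y,z$ has
a sub-Gaussian tail. Take a union bound over $1/4$-nets of the unit spheres of the row space of $A$ and
of $\R^l$ \citep[Section 4.4]{ver}. Part (iii) holds because
$0\le(\E\varphi^2)^{1/2}-\E\varphi\le(\operatorname{var}\varphi)^{1/2}\le\sqrt2K$.

For (iv), part (ii) gives $\|F\|\le C'\sqrt l$ with probability at least $1-2e^{-l}$. For a fixed unit
vector $y$, part (iii) gives $\|F^\top y\|\ge\sqrt l/2$ with probability at least $1-2e^{-c'l}$. Take a
union bound over a $1/(4C')$-net of the unit sphere of $\R^k$. Part (v) is the Hanson--Wright
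inequality of \citet{adam}.
\end{proof}

\begin{lemma}\label{le:filter}
Let $(W,W')$ be regular for $(T,\cU)$, let $C_\nu$ be a sufficiently large constant, and let $H=H_T$ be
the filter \eqref{filter}. Then:
\begin{itemize}
\item[(a)] $\rank\hat\Lambda\le\rank B_T$ and $\|H\|^2\lesssim\gamma_T$.
\item[(b)] $\|Hy\|\lesssim\|y\|$ for all $y\in\cU$, and $\|HZ_T\|\lesssim\sqrt\nu$.
\item[(c)] $\|B_Tb\|\lesssim\|HB_Tb\|+\sqrt{\gamma_T}\,\|b\|$ for all $b\in\R^r$.
\item[(d)] For every $b\in\R^r$ there is $x\in\col(\hat V)$ with $\|x\|\lesssim\|b\|/\sqrt m$ and
$\|B_T(b-Fx)\|\lesssim\sqrt{\gamma_T}\,\|b\|$. The same holds with $(F',\hat P)$ in place of
$(F,\hat V)$.
\end{itemize}
\end{lemma}

\begin{proof}
We drop the subscript $T$ from $B,W,W',Z,Z'$. After rotating the factors, the columns of $B$ are
orthogonal, with squared norms $\lambda_1\ge\dots\ge\lambda_r$. By the definition of $\gamma_T$,
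\begin{equation}\label{dich}
\lambda_k\lesssim\gb\ \Rightarrow\ \lambda_k\lesssim\gamma_T,\qquad
\lambda_k\gtrsim\gb\ \Rightarrow\ p/(n\lambda_k)\lesssim\gamma_T .
\end{equation}

\textbf{Step 1: a matrix comparison.} Let $J_0=\{k:\lambda_k>C_0\}$. Let $U$ contain the normalized
columns of $B$ indexed by $J_0$, let $\Lambda=\operatorname{diag}(\lambda_k:k\in J_0)$, and let
$\Pi=I-UU^\top$. Write
\[
A=U^\top W=\Lambda^{1/2}\tilde F,\qquad\tilde F=F^{(0)}+\Lambda^{-1/2}U^\top Z,
\]
where $F^{(0)}$ consists of the rows of $F$ in $J_0$. Define $A'$ and $\tilde F'$ in the same way. For a
large constant $C_0$, \eqref{reg} shows that all singular values of $\tilde F$ and $\tilde F'$ are of
order $\sqrt m$. Now
\[
M=M_0+M_1,\qquad M_0=\tilde F'^\top\Lambda\tilde F,\qquad M_1=W'^\top\Pi W .
\]
Since $\|\Pi B\|^2\le C_0$ and $\col(B)\subset\cU$, \eqref{reg} gives
$\|M_1\|\vee\|W'^\top\Pi Z\|\le Cm\gb$. We take $C_\nu\ge C\vee1$, so both norms are at most $\nu$.

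For every $x$ we have $\|M_0x\|\asymp\sqrt m\,\|\Lambda\tilde Fx\|\asymp\|A^\top Ax\|$. Hence
$\|Mx\|+\nu\|x\|\asymp\|A^\top Ax\|+\nu\|x\|$. With $|M|=(M^\top M)^{1/2}$, this says that
$(|M|+\nu I)^2\asymp(A^\top A+\nu I)^2$ in the positive semidefinite order. The square root is operator
monotone \citep[Chapter V]{bhatia}. Therefore, arguing likewise for $M^\top$,
\begin{equation}\label{order}
|M|+\nu I\asymp A^\top A+\nu I,\qquad|M^\top|+\nu I\asymp A'^\top A'+\nu I .
\end{equation}

\textbf{Step 2: parts (a) and (b).} We have $HU=\hat\Lambda^{-1/2}\hat P^\top A'^\top$, and the entries
of $\hat\Lambda$ exceed $2\nu$. So \eqref{order} gives $\|HU\|\lesssim1$. For $y\in\cU$ we have
$\Pi y\in\cU$, and hence $\|H\Pi y\|\le\nu^{-1/2}\|W'^\top\Pi y\|\lesssim\|y\|$. Also
$\|HZ\|\le\|HU\|\|U^\top Z\|+\nu^{-1/2}\|W'^\top\Pi Z\|\lesssim\sqrt\nu$. This proves (b).

The singular values satisfy $\sigma_k(M_0)\asymp m\lambda_k$ for $k\in J_0$, and $\sigma_k(M_0)=0$
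otherwise. If no singular value of $M$ is retained, (a) is trivial. Otherwise let $k$ be the last
retained index. By Weyl's inequality, $\nu<\sigma_k(M_0)\le\frac32\sigma_k(M)$. Thus $k\in J_0$,
$\lambda_k\gtrsim\gb$ and $\sigma_k(M)\gtrsim m\lambda_k$. By \eqref{dich},
\[
\|H\Pi\|^2\le\frac{\|\Pi W'\|^2}{\sigma_k(M)}\lesssim\frac{m+p}{m\lambda_k}\lesssim\gamma_T .
\]
Together with $\|HU\|\lesssim1$, this proves (a).

\textbf{Step 3: part (c).} Let $J_1=\{k:\lambda_k>C_1\gb\}$ for a large constant $C_1\ge C_0$. Suppose
first that $b$ is supported on $J_1$. Choose $x$ with $\tilde Fx=(b_k)_{k\in J_0}$ and
$\|x\|\lesssim\|b\|/\sqrt m$. Then $UAx=Bb$, so
\[
\hat\Lambda^{1/2}\hat V^\top x=HWx=HBb+\hat\Lambda^{-1/2}\hat P^\top M_1x .
\]
By \eqref{order},
\[
\|Bb\|^2=\|Ax\|^2\lesssim\|\hat\Lambda^{1/2}\hat V^\top x\|^2+3\nu\|x\|^2
\lesssim\|HBb\|^2+\gb\|b\|^2 .
\]
Since $\gb\|b\|^2\le\|Bb\|^2/C_1$, we get $\|Bb\|\lesssim\|HBb\|$ for large $C_1$. For general $b$, its
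part $b'$ outside $J_1$ satisfies $\|Bb'\|^2\lesssim\gamma_T\|b\|^2$ by \eqref{dich}, and
$\|HBb'\|\lesssim\|Bb'\|$ by (b). The triangle inequality gives (c).

\textbf{Step 4: part (d).} If $x$ is orthogonal to $\col(\hat V)$, then \eqref{order} gives
$\|Ax\|\lesssim\sqrt\nu\,\|x\|$. Hence
$\|BFx\|\le\|Ax\|+C\sqrt m\,\|x\|\lesssim\sqrt\nu\,\|x\|$. Let $F^{(1)}$ consist of the rows of $F$ in
$J_1$. Since $\|BFx\|^2\ge C_1\gb\,\|F^{(1)}x\|^2$, we get, for large $C_1$,
\[
\|F^{(1)}(I-\hat V\hat V^\top)\|\le C\sqrt{m/C_1}\le\sqrt m/8 .
\]
So $F^{(1)}\hat V\hat V^\top$ has full row rank, with singular values at least $\sqrt m/8$. Choose
$x\in\col(\hat V)$ with $F^{(1)}x=(b_k)_{k\in J_1}$ and $\|x\|\le8\|b\|/\sqrt m$. Then $b-Fx$ vanishes on
$J_1$ and has norm $\lesssim\|b\|$, so \eqref{dich} gives the claim. The statement for $(F',\hat P)$
follows by exchanging $W$ and $W'$.
\end{proof}

\begin{lemma}\label{le:span}
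Let $\cI=\cI_R$, $w\in\col(\hat B)$ and $1\le|\cA|\le s_R$. Then
$\|w_{\cA\setminus\cI}\|^2\le r\|w_{\cI\setminus\cA}\|^2$.
\end{lemma}

\begin{proof}
Let $J_1,\dots,J_{2s_R}$ be the bases that were removed, and let $k\notin\cI$. Row $k$ was available when
each $J_l$ was chosen. By Cramer's rule and maximality of the volume, it is a combination of the rows in
$J_l$ with coefficients in $[-1,1]$. Hence $w_k^2\le r\|w_{J_l}\|^2$. The sets $J_l$ are disjoint, so at
least $s_R$ of them avoid $\cA$. Summing over these gives $s_Rw_k^2\le r\|w_{\cI\setminus\cA}\|^2$. Now sum
over $k\in\cA\setminus\cI$.
\end{proof}

\begin{lemma}\label{le:thr}
Let $\zeta\in\R^p$ be symmetric in law and $\CC(K')$. Put $G(y)=\sum_k(|y_k|-\kappa)_+^2$,
$\mu=\E G(\zeta)$ and $\Delta=\E G(y+\zeta)-\mu$ for a fixed $y$. With constants depending only on $K'$,
we have $\mu\le Cpe^{-c\kappa^2}$ and, for every $J\subset[p]$,
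\[
\big\{\tfrac12\|y_J\|^2-|J|(\kappa^2+C)\big\}_+\le\Delta\le\|y\|^2 .
\]
The upper bound is an equality if $\kappa=0$. For $x\ge1$, with probability at least $1-2e^{-x}$,
\[
|G(y+\zeta)-\mu-\Delta|\le\tfrac12\Delta+C(\sqrt{x\mu}+x).
\]
\end{lemma}

\begin{proof}
The bound on $\mu$ follows by integrating the sub-Gaussian tail of each coordinate. The function
$g(z)=(|z|-\kappa)_+^2$ is even and convex with a $2$-Lipschitz derivative. By symmetry, so is
$z\mapsto\E g(z+\zeta_k)$. Hence $0\le\E g(y_k+\zeta_k)-\E g(\zeta_k)\le y_k^2$, with equality on the right if
$\kappa=0$. For $k\in J$, Jensen's inequality also gives
$\E g(y_k+\zeta_k)\ge g(y_k)\ge y_k^2/2-\kappa^2$, while $\E g(\zeta_k)\le C$. Summing over $k$ proves the
bounds on $\Delta$.

Finally, $G^{1/2}$ is the distance to the cube $[-\kappa,\kappa]^p$, so it is convex and $1$-Lipschitz. By
Lemma~\ref{le:cc}(iii), the deviation of $G(y+\zeta)$ from its mean is at most
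$C\{\sqrt{x(\mu+\Delta)}+x\}$ with the stated probability. This implies the last claim.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Adamczak(2015)]{adam}
Adamczak, R. (2015). A note on the Hanson--Wright inequality for random vectors with dependencies.
\emph{Electronic Communications in Probability} 20, no.~72.

\bibitem[Anatolyev and Mikusheva(2022)]{am}
Anatolyev, S. and Mikusheva, A. (2022). Factor models with many assets: strong factors, weak factors, and
the two-pass procedure. \emph{Journal of Econometrics} 229, 103--126.

\bibitem[Andrews(2003)]{andrews}
Andrews, D. W. K. (2003). End-of-sample instability tests. \emph{Econometrica} 71, 1661--1694.

\bibitem[Awerbuch and Kleinberg(2008)]{ak}
Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing.
\emph{Journal of Computer and System Sciences} 74, 97--114.

\bibitem[Bai(2010)]{bai}
Bai, J. (2010). Common breaks in means and variances for panel data.
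\emph{Journal of Econometrics} 157, 78--92.

\bibitem[Baik et~al.(2005)]{bbp}
Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull
complex sample covariance matrices. \emph{Annals of Probability} 33, 1643--1697.

\bibitem[Barigozzi et~al.(2018)]{bcf}
Barigozzi, M., Cho, H. and Fryzlewicz, P. (2018). Simultaneous multiple change-point and factor analysis
for high-dimensional time series. \emph{Journal of Econometrics} 206, 187--225.

\bibitem[Bhatia(1997)]{bhatia}
Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

\bibitem[Catoni(2007)]{catoni}
Catoni, O. (2007). \emph{PAC-Bayesian Supervised Classification}. Institute of Mathematical Statistics.

\bibitem[Collier et~al.(2017)]{cct}
Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic
functionals on sparsity classes. \emph{Annals of Statistics} 45, 923--958.

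\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association} 58, 13--30.

\bibitem[Horv\'ath and Hu\v{s}kov\'a(2012)]{hh}
Horv\'ath, L. and Hu\v{s}kov\'a, M. (2012). Change-point detection in panel data.
\emph{Journal of Time Series Analysis} 33, 631--648.

\bibitem[Horv\'ath et~al.(2022)]{hlrz}
Horv\'ath, L., Liu, Z., Rice, G. and Zhao, Y. (2022). Detecting common breaks in the means of high
dimensional cross-dependent panels. \emph{Econometrics Journal} 25, 362--383.

\bibitem[Jirak(2015)]{jirak}
Jirak, M. (2015). Uniform change point tests in high dimension.
\emph{Annals of Statistics} 43, 2451--2483.

\bibitem[Kelner et~al.(2023)]{kkmr}
Kelner, J. A., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for sparse linear
regression. arXiv:2305.16892.

\bibitem[Kotekal and Gao(2021)]{kg}
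Kotekal, S. and Gao, C. (2021). Minimax rates for sparse signal detection under correlation.
arXiv:2110.12966.

\bibitem[Liu et~al.(2021)]{lgs}
Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point
detection. \emph{Annals of Statistics} 49, 1081--1112. arXiv:1907.10012.

\bibitem[Talagrand(1995)]{tal}
Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces.
\emph{Publications Math\'ematiques de l'IH\'ES} 81, 73--205.

\bibitem[Vershynin(2018)]{ver}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wang and Feng(2023)]{wf}
Wang, G. and Feng, L. (2023). Computationally efficient and data-adaptive changepoint inference in high
dimension. \emph{Journal of the Royal Statistical Society, Series B} 85, 936--958.

\bibitem[Wang, Huang and Feng(2026)]{whf}
Wang, J., Huang, X. and Feng, L. (2026). Factor-adjusted location tests for high-dimensional time series.
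arXiv:2608.08483.

\bibitem[Wang, Liu and Feng(2025)]{wlf}
Wang, X., Liu, J. and Feng, L. (2025). Adaptive change point inference for high dimensional time series
with temporal dependence. arXiv:2511.01487.

\bibitem[Wang, Zhou, Liu and Feng(2026)]{wzlf}
Wang, X., Zhou, L., Liu, J. and Feng, L. (2026). High-dimensional change point analysis for temporally
dependent data. arXiv:2607.20828.

\bibitem[Wang, Yang and Tsybakov(2024)]{wyt}
Wang, Y., Yang, P. and Tsybakov, A. B. (2024). Minimax estimation of functionals in sparse vector model
with correlated observations. arXiv:2407.14778.

\bibitem[Wu(2026)]{wu}
Wu, W. B. (2026). Gaussian quadratic calibration for Euclidean MOSUM under strong cross-sectional
dependence. arXiv:2612.02796.

\bibitem[Yu(1994)]{yu}
Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences.
\emph{Annals of Probability} 22, 94--116.

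\end{thebibliography}
\end{document}
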